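\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\title{A zero--one law for Cram\'er's condition along curves and fractals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be an arbitrary random vector, possibly semi-lattice. Consider linear combinations of its coordinates whose coefficients depend analytically on a parameter in a connected open set. We prove that if one of them satisfies Cram\'er's condition, then almost all of them do. The family may be a curve, and the same conclusion holds for slopes drawn from any self-affine measure not carried by a hyperplane. If $X$ has a finite second moment, almost every member of the family also has the best weak Cram\'er exponent. This extends theorems of Kleinbock--Margulis and Kleinbock, which correspond to finitely supported laws. Under moment assumptions, Cram\'er's condition at one parameter thus gives Edgeworth expansions for Bernoulli weighted means at almost every parameter.
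\end{abstract}

\section{Introduction and Main Results}

Edgeworth expansions refine the central limit theorem by correction terms in powers of $n^{-1/2}$, and they are the usual tool for measuring the accuracy of confidence intervals and of the bootstrap \cite{Hall}. For the mean of i.i.d.\ copies of a real variable $Y$ with characteristic function $\psi_Y$, the classical theorem \cite[XVI.4]{Feller} asks for finite moments and for \emph{Cram\'er's condition}
\[
\limsup_{r\to\infty}|\psi_Y(r)|<1 .
\]
When this condition fails, the extent of the failure is measured by the \emph{weak Cram\'er exponent}
\[
b(Y)=\limsup_{r\to\infty}\frac{-\log(1-|\psi_Y(r)|)}{\log r}\in[0,\infty].
\]

Several ways around Cram\'er's condition are known. Angst and Poly \cite{AP} obtain expansions from polynomial lower bounds on $1-|\psi_Y|$, and prove such bounds for generic discrete laws. Bobkov \cite{Bobkov} treats typical weighted sums of independent variables. Bai and Rao \cite{BR}, and more recently Wei, Hu and Bai \cite{WHB}, require only a conditional Cram\'er condition on some coordinates of a vector.

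Cauvin \cite{Cauvin} studied the Bernoulli weighted mean $\hat\mu=\sum Y_iT_i/\sum T_i$ and proposed to read Cram\'er's condition direction by direction. The underlying vector $(YT,T)$ is \emph{semi-lattice}, which means that a nontrivial linear combination of its coordinates is lattice. However, if $Y$ satisfies Cram\'er's condition and is independent of $T$, only one direction is bad. Lattice directions are simple for any random vector $X$: since $\{|\psi_X|=1\}$ is a closed subgroup, they form a countable union of subspaces. An analytic curve of directions therefore either consists of lattice directions or contains almost none.

In \cite{Cauvin}, being semi-lattice is presented as equivalent to the failure of Cram\'er's condition. Only one implication holds: the uniform law on $\{0,1,\sqrt2\}$ is not lattice, but its characteristic function is almost periodic. Moreover, even when some direction is good, the directions where Cram\'er's condition fails can have full Hausdorff dimension (Example~\ref{ex:large}). It is then natural to ask whether the dichotomy along curves survives. We show that it does.

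\begin{theorem}[Zero--one law along analytic families]\label{thm:analytic}
Let $X$ be any random $d$-vector, let $O\subset\rr^k$ be open and connected, let $\vartheta:O\to\rr^d$ be real analytic, and put $Y_\alpha=\vartheta(\alpha)\cdot X$.
\begin{enumerate}
\item If $Y_\alpha$ satisfies Cram\'er's condition for one $\alpha\in O$, then it does for Lebesgue almost every $\alpha\in O$.
\item If $\E|X|^2<\infty$, then $b(Y_\alpha)=\inf_{\alpha'\in O}b(Y_{\alpha'})$ for Lebesgue almost every $\alpha\in O$.
\end{enumerate}
\end{theorem}

We deduce this from a theorem on \emph{non-flat} families of slopes (Definition~\ref{def:nonflat}). These include small pieces of smooth nondegenerate manifolds. They also include all self-affine measures not carried by an affine hyperplane, for instance self-similar Cantor measures of arbitrarily small positive dimension.

\begin{theorem}[Zero--one law along non-flat families]\label{thm:main}
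Let $X$ be any random $d$-vector, $d\ge2$. Let $f:(\Omega,\nu)\to\rr^{d-1}$ be non-flat and put $\theta=(1,f)$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some linear combination $\theta_0\cdot X$, $\theta_0\in\rr^d$, satisfies Cram\'er's condition.
\item[(b)] For some $\kappa<1$, $\vol\{t:|t|\le R,\ |\psi_X(t)|\ge\kappa\}=O(R^{d-1})$ as $R\to\infty$.
\item[(c)] For some $\kappa<1$, $\limsup_{r\to\infty}|\psi_X(r\theta(\omega))|\le\kappa$ for $\nu$-almost every $\omega$.
\end{enumerate}
These conditions hold whenever the law of $X$ is not carried by a Borel set of zero one-dimensional Hausdorff measure. Whether or not they hold, if $\E|X|^2<\infty$ then
\begin{equation}\label{eq:exponent}
b(\theta(\omega)\cdot X)=\inf_{\theta_0\neq0}b(\theta_0\cdot X)\qquad\text{for $\nu$-almost every }\omega .
\end{equation}
\end{theorem}

The closest earlier results belong to Diophantine approximation. If $X$ is uniform on $\{0,e_1,\dots,e_d\}$, then $b((1,y)\cdot X)$ is twice the exponent of simultaneous rational approximation to $y$. For manifolds, \eqref{eq:exponent} is then the extremality theorem of Kleinbock and Margulis \cite{KM}; fractal versions are in \cite{KLW}. For a general finitely supported $X$, part 2 of Theorem~\ref{thm:analytic} is a case of Kleinbock's ``almost all versus no'' dichotomy \cite{Kleinbock}. Those proofs use nondivergence estimates whose constants grow with the number of atoms. Our proof does not use them, and it applies to laws with infinitely many atoms or with none.

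Part 1 does not follow from part 2, because $b(Y)=0$ is weaker than Cram\'er's condition. We know of no earlier result on Cram\'er's condition itself for general laws along curves or fractal sets of directions. Its content lies in singular laws. For example, if $X$ is distributed by length on a purely unrectifiable planar set of positive finite length, then almost every projection of $X$ is singular by Besicovitch's theorem \cite[Chapter 18]{Mattila}, and yet (c) holds.

Curves of directions appear as soon as a tuning parameter enters a statistic nonlinearly. The squared adjusted outcome $(Y-\alpha W)^2$ of an AB test combines $Y^2$, $YW$ and $W^2$ along a parabola. By Theorem~\ref{thm:analytic}, if $Y^2$ satisfies Cram\'er's condition then so does $(Y-\alpha W)^2$ for almost every $\alpha$, whatever the covariate $W$. For the statistic of \cite{Cauvin} we get the following.

\begin{corollary}[Bernoulli weighted means]\label{cor:edgeworth}
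Assume the hypothesis of part 1 of Theorem~\ref{thm:analytic}, and that $\E|X|^q<\infty$ for an integer $q\ge3$. Then the following holds for almost every $\alpha$. Let $Y_i$ be i.i.d.\ copies of $Y_\alpha$, with mean $\mu$ and variance $\sigma^2$. Let $T_i$ be i.i.d.\ Bernoulli variables with parameter $p>0$, independent of the $Y_i$, and put $N=\sum_{i\le n}T_i$ (with $\hat\mu=0$ if $N=0$). There are polynomials $p_j^*$ such that, uniformly in $x$,
\[
\P\Big(\sqrt N\,\frac{\hat\mu-\mu}{\sigma}\le x\Big)=\Phi(x)+\sum_{j=1}^{q-2}n^{-j/2}p_j^*(x)\phi(x)+o\big(n^{-(q-2)/2}\big),
\]
where $\Phi$ and $\phi$ are the standard Gaussian distribution function and density.
\end{corollary}

Section~\ref{sec:prelim} contains the definitions, the examples and the easy implications. Section~\ref{sec:proof} proves that (b) implies (c) in three steps. We first establish an entropy inequality for random vectors that point in non-flat directions. We use it to show that if many directions of the family are resonant at a given scale, then the volume in (b) is nearly as large as allowed at that scale. Finally we show that this can happen at only a few scales.

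\section{Preliminary results}\label{sec:prelim}

We write $s=d-1$, and $kG$ denotes the $k$-fold sumset of a set $G$. Let $\tilde X=X-X'$, where $X'$ is an independent copy of $X$.

\begin{defn}[Resonance sets]
For $t\in\rr^d$ and $u,R>0$, put
\[
\rho(t)=\big(\E|e^{it\cdot\tilde X}-1|^2\big)^{1/2}=\big(2-2|\psi_X(t)|^2\big)^{1/2},\qquad U(u,R)=\{t:\rho(t)\le u,\ |t|\le R\}.
\]
\end{defn}

The function $\rho$ is continuous, even and subadditive. Hence $U(u,R)$ is a compact symmetric neighborhood of $0$, and $U(u,R)+U(u',R')\subset U(u+u',R+R')$. Condition (b) says that, for some $c_0,C_0>0$,
\begin{equation}\label{eq:growth}
\vol U(c_0,R)\le C_0R^s\qquad\text{for all }R\ge1 .
\end{equation}

\begin{proposition}\label{prop:easy}
The bound \eqref{eq:growth} holds under (a). It also holds if the law of $X$ is not carried by a Borel set of zero one-dimensional Hausdorff measure.
\end{proposition}
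\begin{proof}
Under (a), take $|\theta_0|=1$ and $c_0,r_0>0$ with $\rho(r\theta_0)>2c_0$ for $r\ge r_0$. Each line parallel to $\theta_0$ meets $\{\rho\le c_0\}$ in a set of diameter at most $r_0$, and Fubini's theorem gives \eqref{eq:growth}.

For the second claim, let $\lambda$ be the law of $X$. The points $x$ with $\limsup_{r\to0}\lambda(B(x,r))/r=\infty$ form a Borel set of zero Hausdorff measure \cite[Theorem 6.9]{Mattila}. So, for some $K$, the set of $x$ such that $\lambda(B(x,r))\le Kr$ for all $r>0$ has mass $w>0$. Let $\lambda_1$ be the restriction of $\lambda$ to this set. Then
\[
\int|\hat\lambda_1(t)|^2e^{-|t|^2/2R^2}dt=(2\pi)^{d/2}R^d\iint e^{-R^2|x-y|^2/2}\,d\lambda_1(x)\,d\lambda_1(y)=O(R^{d-1}).
\]
Since $|\psi_X(t)|\ge1-w/2$ implies $|\hat\lambda_1(t)|\ge w/2$, Chebyshev's inequality gives (b).
\end{proof}

We now describe the families of directions that we allow. Symmetric matrices are ordered as quadratic forms.

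\begin{defn}[Non-flat family]\label{def:nonflat}
Let $(\Omega,\nu)$ be a probability space and let $f:\Omega\to\rr^s$ be bounded and measurable. We call $f$ non-flat if there are a constant $\Lambda\ge1$ and nested finite partitions $\cQ_0=\{\Omega\},\cQ_1,\cQ_2,\dots$ into measurable cells of positive measure with the following properties. The covariance matrix $\Sigma_Q$ of $f$ under $\nu(\cdot\mid Q)$ is invertible for every cell $Q$, and, with $|v|_Q=|\Sigma_Q^{-1/2}v|$,
\begin{enumerate}
\item[(N1)] $|f(\omega)-f(\omega')|_Q\le\Lambda$ for all $\omega,\omega'\in Q$;
\item[(N2)] $\Lambda^{-1}\Sigma_Q\le\Sigma_{Q'}\le\frac14\Sigma_Q$ whenever $Q\in\cQ_i$ contains $Q'\in\cQ_{i+1}$.
\end{enumerate}
\end{defn}

We write $Q_i(\omega)$ for the cell of $\cQ_i$ that contains $\omega$. By (N1) and (N2),
\begin{equation}\label{eq:diam}
|f(\omega)-f(\omega')|_{Q_i(\omega)}\le\Lambda2^{-K}\qquad\text{if }\omega'\in Q_{i+K}(\omega).
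\end{equation}

\begin{proposition}\label{prop:examples}
The following maps are non-flat.
\begin{enumerate}
\item A $C^{l+1}$ map $f$ whose partial derivatives of orders $1,\dots,l$ at $\alpha_0\in\rr^k$ span $\rr^s$, restricted to a small enough cube centered at $\alpha_0$ with normalized Lebesgue measure.
\item The coding map of a self-affine measure on $\rr^s$, defined by finitely many invertible affine contractions and positive weights, if this measure is not carried by an affine hyperplane.
\end{enumerate}
\end{proposition}
\begin{proof}
1. For a unit vector $z$, for $\alpha$ near $\alpha_0$ and for $u\le1$, put
\[
w(\alpha,u)=\max_{1\le|\mathbf j|\le l}u^{|\mathbf j|}\,|\partial^{\mathbf j}(z\cdot f)(\alpha)|\ge cu^l,
\]
where $c>0$ does not depend on $z,\alpha,u$. Consider a cube of side $u$ containing $\alpha$. The Taylor polynomial of degree $l$ of $z\cdot f$ at $\alpha$ has oscillation and standard deviation comparable to $w(\alpha,u)$ on this cube, by equivalence of norms on polynomials modulo constants. The remainder is $O(u^{l+1})$, so for small $u$ the same is true of $z\cdot f$. This gives (N1). Since $M^{-l}w(\alpha,u)\le w(\alpha,u/M)\le M^{-1}w(\alpha,u)$, the $M$-adic partitions satisfy (N2) for a large integer $M$.

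2. Let $\cQ_i$ consist of the cylinders of length $ki$. On the cylinder of a word $w$, the map $f$ is an affine image of $f$ composed with a shift. If $M_w$ is the linear part of this affine map, then $\Sigma_Q=M_w\Sigma_\Omega M_w^{\top}$. This gives (N1), and (N2) follows if $k$ is large.
\end{proof}

The next example shows that Theorem~\ref{thm:main} cannot come from a bound on the dimension of the set of bad directions. Residual sets of resonant directions also occur in \cite{NPS}.

\begin{example}\label{ex:large}
There are i.i.d.\ variables $Y,Y'$ such that $(Y,Y')$ satisfies (b), while $Y+\alpha Y'$ fails Cram\'er's condition for a residual set of $\alpha\in[0,1]$ of Hausdorff dimension one.

To see this, choose integers $2\le q_2<q_3<\cdots$ and $N_n=\lceil q_n^{1-1/n}\rceil$ such that $q_n\ge4\sum_{k<n}q_kN_k$ and $q_n^{1/(2n)}\ge\prod_{k<n}2N_k$. Take the density with characteristic function $(1-2|t|)_+$ and multiply it by the product of Fej\'er kernels
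\[
\prod_{k\le n}\ \sum_{|l|<N_k}(1-|l|/N_k)e^{ilq_kx}.
\]
The results are probability densities whose characteristic functions stabilize on compact sets. Let $Y$ have the limit law. Then $\psi_Y$ is supported within $1/2$ of the set $\Gamma$ of finite sums $\sum l_kq_k$ with $|l_k|<N_k$, and
\[
\psi_Y(lq_n+u)=(1-|l|/N_n)(1-2|u|)\qquad(|l|<N_n,\ |u|\le1/2).
\]
If $q_n/2\le R<q_{n+1}/2$, then $\Gamma\cap[-R,R]$ has at most $3\min(N_n,2R/q_n)\prod_{k<n}2N_k\le6\sqrt R$ points. So (b) holds for $(Y,Y')$.

Suppose that, for infinitely many $n$, we have $|\alpha-l'/l|<1/(q_nN_n)$ with integers $1\le l\le N_n/n$ and $0\le l'\le l$. The frequencies $r=lq_n$ then show that $Y+\alpha Y'$ fails Cram\'er's condition. These $\alpha$ form a dense $G_\delta$ subset of $[0,1]$. Almost every $\alpha$ has irrationality exponent $2$, so by Dirichlet's theorem it lies within $q_n^{-2+o(1)}$ of such a fraction. For each $u<1$ this is eventually less than $(q_nN_n)^{-u}$. The mass transference principle \cite{BV} says that if $r_i\to0$ and $\limsup B(x_i,r_i^u)$ has full measure in an interval, then $\limsup B(x_i,r_i)$ has dimension at least $u$. Our set therefore has dimension one.
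\end{example}

We use standard facts on the entropy $H$, the differential entropy $h$, the mutual information $I$ and the Kullback--Leibler divergence $D$, with natural logarithms \cite{CT}. The Hellinger distance $d_H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$ does not increase under Markov kernels. Its square is convex and is at most $D(P\|P')$. The Fisher information matrix $J(g)=\int\nabla g\,\nabla g^{\top}/g$ of a density does not increase under convolution. We write $g^v=g(\cdot-v)$.

\begin{lemma}\label{lem:gauss}
Let $g_*$ be the density of the sum of a bounded random vector and an independent nondegenerate Gaussian vector. Let $\gamma$ be a centered Gaussian density with invertible covariance $\Sigma$, and put $g=g_**\gamma$. Then
\begin{gather}
h(g)-h(g_*)\le\tfrac12\tr\big(\Sigma J(g_*)\big),\label{eq:bruijn}\\
d_H(g,g^v)\le\tfrac12\sqrt{v^{\top}J(g)v}\le d_H(g,g^v)+\tfrac14\sqrt{(v^{\top}\Sigma^{-1}v)\,(v^{\top}J(g_*)v)} .\label{eq:hell}
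\end{gather}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:bruijn} follows from de Bruijn's identity and the monotonicity of $J$. Let primes denote $\partial_v$. We have $\|(\sqrt g)'\|_2^2=\frac14v^{\top}J(g)v$, which gives the first inequality in \eqref{eq:hell}.

All the densities have Gaussian tails, so we may integrate by parts, as in \cite{LV}, to get $\int g'^2g''/g^2=\frac23\int g'^4/g^3$. Therefore
\[
\|(\sqrt g)''\|_2^2=\frac14\int\frac{g''^2}{g}-\frac5{48}\int\frac{g'^4}{g^3}\le\frac14\int\frac{g''^2}{g}.
\]
Since $g''=g_*'*\gamma'$, the Cauchy--Schwarz inequality gives $g''^2/g\le(g_*'^2/g_*)*(\gamma'^2/\gamma)$. The integral of the right side is $(v^{\top}J(g_*)v)(v^{\top}\Sigma^{-1}v)$. We conclude by Taylor's formula in $L^2$, namely $\|\sqrt{g^v}-\sqrt g+(\sqrt g)'\|_2\le\frac12\|(\sqrt g)''\|_2$.
\end{proof}

\section{Proof of Theorems \ref{thm:analytic} and \ref{thm:main}}\label{sec:proof}

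Fix a non-flat $f$, and put $\theta=(1,f)$ and $\Theta=\sup|\theta|$. The set of parameters that are resonant at scale $R$ is
\[
\cE(\eps,R)=\{\omega:\rho(r\theta(\omega))\le\eps\text{ for some }r\in[R,2R]\}.
\]
For $\omega$ in this set, let $r(\omega)$ be the least such $r$. This is a measurable function, and $r(\omega)\theta(\omega)\in U(\eps,2\Theta R)$. Unless stated otherwise, constants $C,C_1,C_2\ge1$ depend only on $f$ and its partitions.

We first check that conditioning on an event preserves non-flatness at most levels. For a set $E$ of positive measure, write $\nu_E=\nu(\cdot\mid E)$. Call a cell $Q$ with $\nu_E(Q)>0$ \emph{regular} if the covariance of $f$ under $\nu_E(\cdot\mid Q)$ is at least $\frac12\Sigma_Q$.

\begin{lemma}\label{lem:regular}
We have $\sum_{i\ge0}\nu_E\{\omega:Q_i(\omega)\text{ is not regular}\}\le C\log(1/\nu(E))$.
\end{lemma}
\begin{proof}
For $Q\in\cQ_i$, let $D_Q$ be the divergence of $\nu_E(\cdot\mid Q)$ from $\nu(\cdot\mid Q)$ on the partition $\cQ_{i+K}$. Take $z$ with $z^{\top}\Sigma_Qz=1$. Under either measure, the variance of $z\cdot f$ is the double integral of $\frac12(z\cdot f(\omega)-z\cdot f(\omega'))^2$. This function is at most $\Lambda^2/2$, and by \eqref{eq:diam} it varies by at most $2\Lambda^22^{-K}$ on a product of two cells of $\cQ_{i+K}$. By Pinsker's inequality the two variances differ by at most $2\Lambda^22^{-K}+\Lambda^2\sqrt{D_Q}$. Fix $K$ so that the first term is at most $1/4$. Then $D_Q\ge(4\Lambda^2)^{-2}$ if $Q$ is not regular.

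Let $D_i$ be the divergence of $\nu_E$ from $\nu$ on $\cQ_i$, so that $0\le D_i\le\log(1/\nu(E))$. The chain rule gives $\sum_{Q\in\cQ_i}\nu_E(Q)D_Q=D_{i+K}-D_i$. The sum of these differences over $i$ is at most $K\log(1/\nu(E))$, and Markov's inequality concludes.
\end{proof}

As a first consequence, resonant frequencies spread a set in all $d$ dimensions.

\begin{lemma}\label{lem:spread}
Suppose that $\nu(\cE(\eps,R))\ge\delta$, where $0<\delta\le1/2$. Let $\lambda\ge1$ and let $W\subset B(0,\lambda R)$ be compact. For every integer $n\ge1$,
\[
\vol\big(W+dn\,U(\eps,2\Theta R)\big)\ge\delta^{C_2}(n/\lambda)^d\vol W .
\]
\end{lemma}
\begin{proof}
Put $E=\cE(\eps,R)$. By Lemma~\ref{lem:regular} there is a regular cell $Q$ of level at most $C\log(1/\delta)$. By (N2), the covariance $\Sigma$ of $f$ under $\nu_E(\cdot\mid Q)$ has determinant at least $\delta^C$. For independent $\omega_1,\dots,\omega_d$ with this law,
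\[
\E\det(\theta(\omega_1),\dots,\theta(\omega_d))^2=d!\,\det\E[\theta\theta^{\top}]=d!\,\det\Sigma .
\]
Since $\theta$ is bounded, we can thus choose vectors $v_l=r(\omega_l)\theta(\omega_l)\in U(\eps,2\Theta R)$ such that $|\sum k_lv_l|\ge\delta^CR|k|$ for all $k\in\rr^d$. Any point then belongs to at most $(3\lambda\delta^{-C})^d$ of the $n^d$ translates $W+\sum k_lv_l$ with $k\in\{0,\dots,n-1\}^d$.
\end{proof}

The next proposition is the main tool. It says that a random vector $\xi$ which hides a random resonant frequency $a$, in the sense that $I(a;\xi+a)$ is small, must be spread over $s$ dimensions. The scale-by-scale study of the entropy of convolutions goes back to Hochman \cite{Hochman}, and Kittle \cite{Kittle} used Gaussian smoothing and Fisher information for this purpose. We write $[\xi]_m$ for the cube of the grid of mesh $m$ that contains $\xi$.

\begin{proposition}[Entropy inequality]\label{prop:entropy}
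Suppose that $\nu(\cE(\eps,R))\ge\delta$, where $0<\delta\le1/2$. There is a random vector $a$ with values in $U(\eps,2\Theta R)$ such that, for every bounded random $d$-vector $\xi$ independent of $a$ and every $m>0$,
\[
H([\xi]_m)\ge s\log(R/m)-C_1\big(\log(1/\delta)+I(a;\xi+a)\big).
\]
\end{proposition}
\begin{proof}
Let $L=2^K$, where the integer $K$ will depend only on $\Lambda$. There are $R'\in[R,2R]$ and $E\subset\cE(\eps,R)$ with $\nu(E)\ge\delta/L$ such that $R'\le r\le(1+1/L)R'$ on $E$. Let $\omega$ have law $\nu_E$ and be independent of $\xi$, and put $a=r(\omega)\theta(\omega)$. After dividing $a$, $\xi$ and $m$ by $R'$, we may assume that $1\le r\le1+1/L$, and it suffices to prove the bound with $R=1$.

\smallskip\noindent\emph{Step 1: reduction to Fisher information.}
For $\alpha\in E$ define $\pi_\alpha:\rr\times\rr^s\to\rr^s$ by $\pi_\alpha(x,y)=y-xf(\alpha)$, so that
\begin{equation}\label{eq:proj}
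\pi_\alpha a=r(\omega)\big(f(\omega)-f(\alpha)\big).
\end{equation}
Write $\Sigma_i=\Sigma_{Q_i(\alpha)}$. Let $g_i$ be the density of $\pi_\alpha\xi+L\Sigma_i^{1/2}Z$, where $Z$ is an independent standard Gaussian vector, and put
\[
F_i=F_i(\alpha)=\tr\big(\Sigma_iJ(g_i)\big).
\]
Since $J(g_i)\le(L^2\Sigma_i)^{-1}$, we have $F_i\le s$. Also $v^{\top}J(g_i)v\le|v|_{Q_i(\alpha)}^2F_i$ for all $v$.

The density $g_i$ is the convolution of $g_{i+1}$ with a Gaussian of covariance $L^2(\Sigma_i-\Sigma_{i+1})$. By (N2) this covariance lies between $\frac34L^2\Sigma_i$ and $\Lambda L^2\Sigma_{i+1}$. So \eqref{eq:bruijn} gives $h(g_i)-h(g_{i+1})\le\Lambda L^2F_{i+1}$. Moreover $h(g_0)\ge h(L\Sigma_\Omega^{1/2}Z)\ge-C$.

Choose $n$ with $L^24^{-n}\tr\Sigma_\Omega\le m^2$. Given $[\xi]_m$, the covariance of $\pi_\alpha\xi+L\Sigma_n^{1/2}Z$ has trace at most $Cm^2$. Hence $h(g_n)\le H([\xi]_m)+s\log(Cm)$. Writing $\bar F_i=\int F_i\,d\nu_E$ and averaging over $\alpha$, we obtain
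\begin{equation}\label{eq:step1}
H([\xi]_m)\ge s\log(1/m)-C-\Lambda L^2\sum_{i=0}^n\bar F_i .
\end{equation}

\smallskip\noindent\emph{Step 2: Fisher information distinguishes cells.}
In this step and the next, $C_\Lambda$ denotes constants that depend only on $\Lambda$, and in particular not on $K$. We discard the cells of zero $\nu_E$-measure. For any other cell $Q'$, let $P_{Q'}$ be the law of $\xi+a$ given $\omega\in Q'$.

Fix $\alpha$ and $i$, put $Q=Q_i(\alpha)$, take $\beta\in Q\cap E$, and let $v=f(\beta)-f(\alpha)$. By \eqref{eq:proj}, \eqref{eq:diam} and (N1),
\[
|\pi_\alpha a|_Q\le2\Lambda/L\ \text{ if }\omega\in Q_{i+K}(\alpha),\qquad|\pi_\alpha a-v|_Q\le2\Lambda/L\ \text{ if }\omega\in Q_{i+K}(\beta).
\]
Apply the Markov kernel $t\mapsto\pi_\alpha t+L\Sigma_i^{1/2}Z$ to $P_{Q_{i+K}(\alpha)}$ and $P_{Q_{i+K}(\beta)}$. The images are mixtures of translates of $g_i$ by values of $\pi_\alpha a$. By the first inequality of \eqref{eq:hell} and the convexity of $d_H^2$, they lie within $\Lambda L^{-1}\sqrt{F_i}$ of $g_i$ and of $g_i^v$ respectively. Therefore
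\[
d_H(g_i,g_i^v)\le d_H\big(P_{Q_{i+K}(\alpha)},P_{Q_{i+K}(\beta)}\big)+2\Lambda L^{-1}\sqrt{F_i}.
\]
Now use the second inequality of \eqref{eq:hell} with $g_*=g_{i+1}$. Since $|v|_Q^2\le\Lambda^2$ and $|v|^2_{Q_{i+1}(\alpha)}\le\Lambda^3$, it gives
\begin{equation}\label{eq:step2}
v^{\top}J(g_i)v\le C_\Lambda\,d_H\big(P_{Q_{i+K}(\alpha)},P_{Q_{i+K}(\beta)}\big)^2+C_\Lambda L^{-2}(F_i+F_{i+1}).
\end{equation}

\smallskip\noindent\emph{Step 3: summation over the levels.}
Average \eqref{eq:step2} over $\beta$ with law $\nu_E(\cdot\mid Q)$. If $Q$ is regular, the mean of $vv^{\top}$ is at least $\frac12\Sigma_i$, so the left side has mean at least $F_i/2$. If $Q$ is not regular, we use $F_i\le s$ instead. Next average over $\alpha$ with law $\nu_E$. With $I_i=I(Q_i(\omega);\xi+a)$, the triangle inequality through $P_Q$ gives
\[
\E\,d_H\big(P_{Q_{i+K}(\alpha)},P_{Q_{i+K}(\beta)}\big)^2\le4\,\E\,D\big(P_{Q_{i+K}(\alpha)}\,\|\,P_{Q_i(\alpha)}\big)=4(I_{i+K}-I_i).
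\]
Consequently
\[
\bar F_i\le C_\Lambda(I_{i+K}-I_i)+C_\Lambda L^{-2}(\bar F_i+\bar F_{i+1})+s\,\nu_E\{Q_i\text{ is not regular}\}.
\]
Fix $K$ so that $C_\Lambda L^{-2}\le1/4$. We have $0\le I_i\le I(\omega;\xi+a)=I(a;\xi+a)$ and $\bar F_{n+1}\le s$. Summing over $i\le n$ and using Lemma~\ref{lem:regular}, we get
\[
\frac12\sum_{i=0}^n\bar F_i\le C_\Lambda K\,I(a;\xi+a)+s+C\log(L/\delta).
\]
Together with \eqref{eq:step1} and $\delta\le1/2$, this proves the proposition.
\end{proof}

We now convert this inequality into a lower bound on the volume of resonance sets. The level $\eps$ must not depend on $R$, and for this it is not enough to take $\xi$ uniform on a resonance set. We also condition $\xi$ on noisy observations of its phases. Each observation removes a fixed amount of entropy from $\xi$, but reveals very little about $a$. The greedy choice of observations is a variant of the pinning argument of \cite{Montanari,RT}.

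\begin{proposition}\label{prop:volume}
Assume \eqref{eq:growth} and put $A=5C_1$. For every $c\in(0,c_0/4]$ there are $\eps\in(0,c]$, $M\ge2\Theta$ and $\delta_0\in(0,1/2]$ such that, for all $R\ge1$ and $0<\delta\le\delta_0$,
\[
\nu(\cE(\eps,R))\ge\delta\quad\Longrightarrow\quad\vol U(c,MR)\ge\delta^A(MR)^s .
\]
\end{proposition}

It will be essential that $A$ does not depend on $c$.

\begin{proof}
Put $\tau=c^2/320$ and choose $K_0$ with $\P(|\tilde X|>K_0)\le\tau$. Choose a mesh $m$ with $dm^2K_0^2\le\tau/32$, so small that $|t-t'|\le1$ and $\rho(t-t')\le c/4$ whenever $t,t'$ lie in one cube. Finally take an integer $N$ so large that $\eps=c_0/(4N)$ satisfies
\begin{equation}\label{eq:choice}
\eps\le\min(c,\tau),\qquad C_1\big(2/N+32\eps/\tau\big)\le1/2,
\end{equation}
and put $M=2\Theta N$. In this proof $O(1)$ terms may depend on these choices, but not on $R$ or $\delta$. Let $V=C_0(5MR)^s$ and define $\Delta\ge0$ by $\vol U(c,MR)=e^{-\Delta}V$. We must bound $\Delta$.

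\smallskip\noindent\emph{Step 1: choice of $\xi$.}
Let $a$ be given by Proposition~\ref{prop:entropy}. For $0\le k\le N$ put $W_k=U(c+k\eps,(1+k/N)MR)$. Then $W_k+a\subset W_{k+1}$ and $W_N\subset U(c_0/2,2MR)$. So some $k<N$ satisfies $\vol W_{k+1}\le e^{\Delta/N}\vol W_k$. Let $\xi$ be uniform on $W_k$ and independent of $a$. Then
\begin{equation}\label{eq:base}
I(a;\xi+a)=h(\xi+a)-h(\xi)\le\Delta/N .
\end{equation}
The cubes that meet $W_k$ lie in $U(c_0,3MR)$, so $[\xi]=[\xi]_m$ takes at most $V/m^d$ values.

\smallskip\noindent\emph{Step 2: the observations.}
Let
\[
S=\{x\in\rr^d:|x|\le K_0,\ \E|e^{ia\cdot x}-1|^2\le\eps\}.
\]
Since $\E\rho(a)^2\le\eps^2$, Markov's inequality gives $\P(\tilde X\notin S)\le\tau+\eps\le2\tau$.

We construct Bernoulli variables $B_1,B_2,\dots$, conditionally independent given $\xi$, such that $a$ is independent of $(\xi,B_1,B_2,\dots)$. Suppose that $B=(B_1,\dots,B_n)$ is defined, starting from $n=0$. We stop if
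\begin{equation}\label{eq:stop}
\E\Var(e^{ix\cdot\xi}\mid B)\le\tau\qquad\text{for all }x\in S .
\end{equation}
Otherwise there is $x_{n+1}\in S$ such that one of the functions $\varphi(t)=\cos(x_{n+1}\cdot t)$ and $\varphi(t)=\sin(x_{n+1}\cdot t)$ satisfies $\E\Var(\varphi(\xi)\mid B)>\tau/2$. We let $B_{n+1}$ have parameter $\frac12+\frac14\varphi(\xi)$ given $\xi$. By Pinsker's inequality,
\[
I(\xi;B_{n+1}\mid B)\ge\tfrac18\,\E\Var(\varphi(\xi)\mid B)\ge\tau/16 .
\]
Hence $I(\xi;B)\ge n\tau/16$ after $n$ steps.

For $t\in\rr^d$, let $\Pi_t$ be the product of the $n$ Bernoulli laws with parameters evaluated at $t$. The divergence between Bernoulli laws with parameters $p,p'\in[\frac14,\frac34]$ is at most $\frac{16}3(p-p')^2$. Thus
\begin{equation}\label{eq:KL}
D(\Pi_t\|\Pi_{t'})\le\sum_{l\le n}|e^{ix_l\cdot(t-t')}-1|^2 .
\end{equation}
Taking $t=\xi$ and $t'$ a corner of $[\xi]$ gives $I(\xi;B\mid[\xi])\le n\,dm^2K_0^2\le n\tau/32$. So $I([\xi];B)\ge n\tau/32$. Since $H([\xi])$ is finite, the construction stops. From now on $n$ and $B$ have their final values, and we put
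\begin{equation}\label{eq:G1}
\Gamma=\log(V/m^d)-H([\xi]\mid B)\ \ge\ I([\xi];B)\ \ge\ n\tau/32 .
\end{equation}

\smallskip\noindent\emph{Step 3: a second lower bound on $\Gamma$.}
Let $\xi'$ be a conditionally independent copy of $\xi$ given $B$. By \eqref{eq:stop},
\[
\E\rho(\xi-\xi')^2\le2\tau+4\,\P(\tilde X\notin S)\le10\tau=c^2/32 .
\]
So the event $\{\rho(\xi-\xi')\le c/4\}$ has probability at least $1/2$. On this event the cube $[\xi]$ is contained in $\xi'+U(c/2,5MR)$. The set $U(c/2,5MR)$ is covered by $11^d$ balls of radius $MR$ centered at its own points, hence by $11^d$ translates of $U(c,MR)$. Given $\xi'$ and this event, $[\xi]$ therefore takes at most $11^de^{-\Delta}V/m^d$ values. We have $H([\xi]\mid B)=H([\xi]\mid B,\xi')$, and revealing whether the event occurs costs at most $\log2$. It follows that
\begin{equation}\label{eq:G2}
\Gamma\ge\Delta/2-\log(2\cdot11^d).
\end{equation}

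\smallskip\noindent\emph{Step 4: an upper bound on $\Gamma$.}
Given $a$ and $\xi+a$, the law of $B$ is $\Pi_\xi$, while $\Pi_{\xi+a}$ depends only on $\xi+a$. By \eqref{eq:KL} and the definition of $S$,
\[
I(a;B\mid\xi+a)\le\E\,D(\Pi_\xi\|\Pi_{\xi+a})\le n\eps .
\]
Since $a$ and $B$ are independent, the chain rule and \eqref{eq:base} give
\[
I(a;\xi+a\mid B)=I(a;\xi+a)+I(a;B\mid\xi+a)\le\Delta/N+n\eps .
\]
Given $B$, the vectors $\xi$ and $a$ are still independent and the law of $a$ is unchanged. We apply Proposition~\ref{prop:entropy} conditionally on $B$, and then use \eqref{eq:G1}, \eqref{eq:G2} and \eqref{eq:choice}:
\[
\Gamma\le C_1\big(\log(1/\delta)+\Delta/N+n\eps\big)+O(1)\le C_1\log(1/\delta)+\Gamma/2+O(1).
\]
By \eqref{eq:G2} we conclude that $\Delta\le4C_1\log(1/\delta)+O(1)$, which is the claim for small $\delta$.
\end{proof}

At each scale with many resonant directions, Proposition~\ref{prop:volume} gives nearly $s$-dimensional growth, and Lemma~\ref{lem:spread} gives one more dimension. The last lemma compares the accumulated gain with the polynomial growth of iterated sumsets, which comes from Ruzsa's covering argument \cite[Section 2.4]{TV}.

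\begin{lemma}\label{lem:scales}
Assume \eqref{eq:growth}. There is $\eps>0$ such that, as $\delta\to0$,
\[
\#\{j\ge0:\nu(\cE(\eps,2^j))\ge\delta\}=O\big(\delta^{-1/2}\log(1/\delta)\big).
\]
\end{lemma}
\begin{proof}
Put $q=\lceil3A\rceil$ and $c=4^{-q}c_0$, and take $\eps$ and $M$ from Proposition~\ref{prop:volume}. For small $\delta$, let
\[
K=\lceil\delta^{-1/2}\rceil,\qquad\ell=5K,\qquad n=\lceil\delta^{-3(A+C_2)}\rceil .
\]
It suffices to show that the set in the statement cannot contain $j_1<\dots<j_\ell$ with all gaps at least $\log_2(2dn)$. Suppose that it does, and put $r_i=M2^{j_i}$ and $U_i=U(c,r_i)$. Then $\vol U_i\ge\delta^Ar_i^s$ and $r_{i+1}\ge2dnr_i$.

\smallskip\noindent\emph{Lower bound.}
We build compact sets $W_i\subset B(0,2r_i)$, starting with $W_1=U_1$. By Lemma~\ref{lem:spread}, the set $W_i'=W_i+dn\,U_i\subset B(0,2dnr_i)$ has volume at least $\delta^{C_2}(n/2M)^d\vol W_i$.

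Let $Z_i$ be a maximal subset of $U_{i+1}$ with mutual distances greater than $4dnr_i$. Then $U_{i+1}\subset Z_i+U(2c,4dnr_i)$, so \eqref{eq:growth} gives
\[
\#Z_i\ge\frac{\delta^Ar_{i+1}^s}{C_0(4dnr_i)^s}.
\]
Put $W_{i+1}=W_i'+Z_i\subset B(0,2r_{i+1})$. This is a disjoint union of translates of $W_i'$. Since $d=s+1$, we get for small $\delta$
\[
\frac{\vol W_{i+1}}{r_{i+1}^s}\ge\frac{\delta^{A+C_2}\,n}{C_0(2M)^d(4d)^s}\cdot\frac{\vol W_i}{r_i^s}\ge\sqrt n\ \frac{\vol W_i}{r_i^s}.
\]
Each point of $W_\ell$ is a sum of at most $\ell(dn+1)\le n^2$ points of $U_\ell$, and $\delta^A\ge n^{-1/2}$. Hence
\begin{equation}\label{eq:lower}
\vol(n^2U_\ell)\ge n^{5K/2-1}r_\ell^s .
\end{equation}

\smallskip\noindent\emph{Upper bound.}
The sets $G_k=U(4^kc,4^kr_\ell)$ satisfy $4G_k\subset G_{k+1}$ and $\vol G_q/\vol G_0\le C_04^{qs}\delta^{-A}$. For small $\delta$ this ratio is at most $K^q$. So some $G=G_k$ with $k<q$ has $\vol(4G)\le K\vol G$.

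Let $F\subset3G$ be maximal such that the translates $x+G$, $x\in F$, are disjoint. Then $\#F\le K$ and $3G\subset F+2G$. By induction $n^2G\subset(n^2-2)F+2G$, and $(n^2-2)F$ has at most $n^{2K}$ points. Therefore
\[
\vol(n^2U_\ell)\le n^{2K}\vol G_q\le C_04^{qs}\,n^{2K}r_\ell^s .
\]
This contradicts \eqref{eq:lower} for small $\delta$.
\end{proof}

We can now prove the results stated in the introduction.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (c) implies (a). Proposition~\ref{prop:easy} shows that (b) follows from (a), and also from the condition on Hausdorff measure. Assume (b) and take $\eps$ from Lemma~\ref{lem:scales}. Then
\[
\sum_{j\ge0}\nu(\cE(\eps,2^j))=\int_0^1\#\{j:\nu(\cE(\eps,2^j))\ge\delta\}\,d\delta<\infty .
\]
By the Borel--Cantelli lemma, for almost every $\omega$ we have $\rho(r\theta(\omega))>\eps$ for all large $r$. This is (c).

It remains to prove \eqref{eq:exponent}. Let $\theta_0$ be a unit vector with $b(\theta_0\cdot X)<2\eta<2\eta'<\infty$. From now on constants may also depend on $X,\theta_0,\eta,\eta'$. The second moment gives $\rho(t)\le C|t|$. The function $r\mapsto\rho(r\theta_0)$ has no positive zero, since all multiples of a zero would be zeros. In particular $\theta_0\cdot X$ has positive variance. It follows that
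\begin{equation}\label{eq:good}
\rho(r\theta_0)\ge C^{-1}\min(r,r^{-\eta})\qquad(r>0).
\end{equation}

Let $R=2^j$ and $\eps=R^{-\eta'}$, with $j$ large, and suppose that $\nu(\cE(\eps,R))\ge j^{-2}$. Let $a$ be given by Proposition~\ref{prop:entropy}. The sets $W_k=U(k\eps,2\Theta kR)$ satisfy $W_k+a\subset W_{k+1}$. Since $W_1$ contains a ball of radius $\eps/C$, we have $\log(\vol W_{j+1}/\vol W_1)\le Cj$. So for some $k\le j$, a vector $\xi$ uniform on $W_k$ satisfies $I(a;\xi+a)\le C$.

Put $n=j^\ell$ and $m=n\eps$, where $\ell$ is a fixed positive integer on which the constants below do not depend. By Proposition~\ref{prop:entropy}, $W_k$ meets at least $j^{-C}(R/m)^s$ cubes of mesh $m$. The union of their closures lies in $U(Cm,CjR)$ and has volume at least $j^{-C}mR^s$. Lemma~\ref{lem:spread} now gives, for some constant $C'$,
\[
\vol U(C'm,C'nR)\ge j^{-C}n^dmR^s .
\]
On the other hand, $m=o((nR)^{-\eta})$ as $j\to\infty$. So by \eqref{eq:good}, each line parallel to $\theta_0$ meets $U(C'm,C'nR)$ in a set of diameter at most $Cm$, and the same volume is at most $Cm(nR)^s$. Hence $j^\ell=n\le j^C$, which is false if $\ell$ was chosen large enough.

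Thus $\nu(\cE(2^{-j\eta'},2^j))<j^{-2}$ for all large $j$. By the Borel--Cantelli lemma, for almost every $\omega$ we have $\rho(r\theta(\omega))\ge r^{-\eta'}$ for all large $r$, and so $b(\theta(\omega)\cdot X)\le2\eta'$. If the infimum in \eqref{eq:exponent} is finite, we let $2\eta'$ decrease to it along a sequence. If it is infinite there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:analytic}]
The case $\vartheta\equiv0$ is trivial. Otherwise, express $\vartheta$ in a basis of the span of $\vartheta(O)$, and replace $X$ by its scalar products with the basis vectors. We may thus assume that $\vartheta_1,\dots,\vartheta_d$ are linearly independent. Then $\vartheta_1\ne0$ almost everywhere. Neither Cram\'er's condition nor $b$ changes when a variable is multiplied by a nonzero constant, and this settles the case $d=1$.

If $d\ge2$, consider $f=(\vartheta_2,\dots,\vartheta_d)/\vartheta_1$ near a point where $\vartheta_1\neq0$. By the identity theorem, no function $z\cdot f$ with $z\ne0$ is constant near this point. So finitely many partial derivatives of $f$ of positive order span $\rr^s$ there. By Proposition~\ref{prop:examples}, $f$ is non-flat on a cube centered at the point, and Theorem~\ref{thm:main} gives both assertions on this cube. Countably many such cubes cover $\{\vartheta_1\ne0\}$.
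\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:edgeworth}]
For almost every $\alpha$, the variable $Y_\alpha$ satisfies Cram\'er's condition. The standardized mean of $k$ copies then has a uniform expansion $\Phi+\sum_{j\le q-2}k^{-j/2}p_j\phi+o(k^{-(q-2)/2})$, by \cite[XVI.4]{Feller}. We now argue as in \cite{Cauvin}. Given $N=k\ge1$, our statistic has the law of this standardized mean. The event $\{N<np/2\}$ has exponentially small probability. Finally, $\E[N^{-j/2};N\ge1]$ has an asymptotic expansion in the powers $n^{-j/2-i}$, $i\ge0$ \cite{Znidaric}. Averaging over $N$ and collecting powers of $n$ gives the result.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AP} J.~Angst and G.~Poly, ``A weak Cram\'er condition and application to Edgeworth expansions,'' \emph{Electron. J. Probab.} \textbf{22} no.~59 (2017) 1--24.

\bibitem{BR} Z.~D.~Bai and C.~R.~Rao, ``Edgeworth expansion of a function of sample means,'' \emph{Ann. Statist.} \textbf{19} (1991) 1295--1315.

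\bibitem{BV} V.~Beresnevich and S.~Velani, ``A mass transference principle and the Duffin--Schaeffer conjecture for Hausdorff measures,'' \emph{Ann. of Math.} \textbf{164} (2006) 971--992.

\bibitem{Bobkov} S.~G.~Bobkov, ``Khinchine's theorem and Edgeworth approximations for weighted sums,'' \emph{Ann. Statist.} \textbf{47} (2019) 1616--1633.

\bibitem{Cauvin} P.-L.~Cauvin, ``Edgeworth expansion for Bernoulli weighted mean,'' arXiv:2208.09274 (2022).

\bibitem{CT} T.~M.~Cover and J.~A.~Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{Feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed. Wiley, 1971.

\bibitem{Hall} P.~Hall, \emph{The Bootstrap and Edgeworth Expansion}. Springer, 1992.

\bibitem{Hochman} M.~Hochman, ``On self-similar sets with overlaps and inverse theorems for entropy,'' \emph{Ann. of Math.} \textbf{180} (2014) 773--822.

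\bibitem{Kittle} S.~Kittle, ``Absolutely continuous self-similar measures with exponential separation,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} \textbf{57} (2024).

\bibitem{Kleinbock} D.~Kleinbock, ``An `almost all versus no' dichotomy in homogeneous dynamics and Diophantine approximation,'' \emph{Geom. Dedicata} \textbf{149} (2010) 205--218.

\bibitem{KLW} D.~Kleinbock, E.~Lindenstrauss and B.~Weiss, ``On fractal measures and Diophantine approximation,'' \emph{Selecta Math.} \textbf{10} (2004) 479--523.

\bibitem{KM} D.~Kleinbock and G.~Margulis, ``Flows on homogeneous spaces and Diophantine approximation on manifolds,'' \emph{Ann. of Math.} \textbf{148} (1998) 339--360.

\bibitem{LV} P.-L.~Lions and C.~Villani, ``R\'egularit\'e optimale de racines carr\'ees,'' \emph{C. R. Acad. Sci. Paris S\'er. I} \textbf{321} (1995) 1537--1541.

\bibitem{Mattila} P.~Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.

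\bibitem{Montanari} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.} \textbf{19} (2008) 385--403.

\bibitem{NPS} F.~Nazarov, Y.~Peres and P.~Shmerkin, ``Convolutions of Cantor measures without resonance,'' \emph{Israel J. Math.} \textbf{187} (2012) 93--116.

\bibitem{RT} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' \emph{Proc. SODA} (2012) 373--387.

\bibitem{TV} T.~Tao and V.~Vu, \emph{Additive Combinatorics}. Cambridge University Press, 2006.

\bibitem{WHB} Y.~Wei, J.~Hu and Z.~Bai, ``A general partial Cram\'er's condition for Edgeworth expansion of a function of sample means with applications,'' arXiv:2511.01603 (2025).

\bibitem{Znidaric} M.~\v{Z}nidari\v{c}, ``Asymptotic expansion for inverse moments of binomial and Poisson distributions,'' \emph{Open Stat. Probab. J.} \textbf{1} (2009) 7--10.

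\end{thebibliography}

\end{document}
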